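# A CLASSIFICATION OF GENERALIZED INERTIAL TERMS IN A REGULARIZED EXTRAGRADIENT METHOD FOR MONOTONE BILEVEL VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the generalized inertial term $\theta_n(S_nx_n-S_nx_{n-1})$, with nonexpansive $S_n$, can be used without truncation in an averaged subgradient extragradient method with regularization. The space is a real Hilbert space of dimension at least two, and the regularization parameters $\alpha_n$ tend to zero and are not summable. Let $\theta_n\equiv\theta\in(0,1)$, and let the $S_n$ be chosen arbitrarily from a given family. We prove that the method converges strongly for all monotone Lipschitz problems with a strongly monotone upper level if and only if, up to additive constants, the family consists of multiples of the identity or of a single gradient mapping. For arbitrary $S_n$, the condition $\theta_n^2/\alpha_n\to0$ is sufficient. This order is sharp in infinite dimensions for nonincreasing regularization parameters and stepsizes. An example shows that, without regularization, a gradient inertial term can destroy even weak convergence.

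**Keywords.** Bilevel variational inequality; Generalized inertia; Gradient mapping; Nonexpansive mapping; Regularization.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and Lipschitz continuous. We write $VI(A,C)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Given a nonexpansive mapping $U$ and a strongly monotone Lipschitz operator $F$, consider the bilevel problem
$$\text{find }p^*\in\Omega:=VI(A,C)\cap\operatorname{Fix}(U)\text{ such that }\langle Fp^*,x-p^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.1}$$
Maingé [16] solved problems of this type by a hybrid extragradient-viscosity method. For $U=I$, Hieu, Anh and Muu [12] obtained strong convergence by inserting a regularization term $\alpha_nF$ in the subgradient extragradient method of Censor, Gibali and Reich [8].

Such methods are often applied at the extrapolated point $x_n+\theta_n(x_n-x_{n-1})$, following Polyak [19]. Alvarez and Attouch [3] proved weak convergence of the inertial proximal method for nondecreasing $\theta_n\ge 0$ with supremum below $1/3$. Shehu, Iyiola and Reich [21] reached $\theta_n\le1$ in the subgradient extragradient method by averaging the new point with $x_n$. Marques Alves, Chen and Fukuda [17] gave complexity bounds for an inertial regularized extragradient method.

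In 2022, Akutsah, Mebawondu, Ugwunnadi and Narain [1] asked how the inertial term could be made more effective. They proposed the extrapolation
$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\tag{1.2}$$
where the $S_n$ are arbitrary nonexpansive mappings, and reported that it speeds up a regularized subgradient extragradient method. Their analysis truncates $\theta_n$ so that
$$\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n\tag{1.3}$$
for a prescribed small sequence $\{\varepsilon_n\}$. Under (1.3), the inertial term is treated as a negligible error, and the choice of $S_n$ plays no role in the proof. This leads to the following question.

*Which mappings can be used in (1.2) when the inertial term is not truncated?*

Some related facts are known. Linear self-adjoint damping operators are allowed in second order dynamical systems [2, 7]. Nonlinear momentum terms appear in [18] as corrections for a nonlinear resolvent kernel. In [13], inertia is combined with a kernel that forms a monotone pair with the operator. On the other hand, errors proportional to the step length can make the proximal method diverge [22]. These results do not decide the question for (1.2).

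We answer it for an averaged version of the method of [1], with $\dim H\ge2$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

1. Let $\theta_n\equiv\theta\in(0,1)$. A family of nonexpansive mappings gives strong convergence for every problem (1.1) and every sequence $\{S_n\}$ drawn from it in exactly two cases. Either all its members have the form $cI+b$, or they all differ by constants from one gradient $\nabla h$, where $h$ need not be convex or quadratic. Every other family fails on an affine strongly monotone problem on a plane (Theorem 4.4).
2. In particular, a fixed mapping works with a constant parameter exactly when it is a gradient. It works with all parameters $\theta_n\in[0,\theta]$ exactly when (1.2) is the classical inertial term (Corollary 4.5).
3. Arbitrary $S_n$ are allowed if $\theta_n=o(\sqrt{\alpha_n})$. In infinite dimensions, with nonincreasing $\alpha_n$ and stepsizes, no positive multiple of $\sqrt{\alpha_n}$ is allowed (Theorem 4.6).
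4. Without regularization, a gradient inertial term can prevent weak convergence (Example 5.2).

Section 2 collects the tools, and Section 3 states the method. Section 4 contains the main results. Examples are given in Section 5 and concluding remarks in Section 6.

## 2. Preliminaries

We write $\operatorname{Lip}(S)$ for the least Lipschitz constant of $S$. A mapping $S:H\to H$ is called

(a) *nonexpansive* if $\operatorname{Lip}(S)\le1$;

(b) a *gradient* if $S=\nabla h$ for some Fréchet differentiable $h:H\to\mathbb R$;

(c) *scalar* if $Sx=cx+b$ for some $c\in\mathbb R$ and $b\in H$.

For a function $h$ with Lipschitz gradient, put $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Then $|D_h(y,x)|\le\frac12\operatorname{Lip}(\nabla h)\|y-x\|^2$, and the three-point identity [9] holds:
$$\langle\nabla h(x)-\nabla h(y),x-p\rangle=D_h(p,x)-D_h(p,y)+D_h(x,y).\tag{2.1}$$

We use three standard facts. If $U$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$, then $Uy=y$. If $A$ is monotone and continuous, then $x\in C$ belongs to $VI(A,C)$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in C$ (Minty). A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ (Kirszbraun).

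**Lemma 2.1.** [20] *Let $E_n\ge0$, $\tau_n\in(0,1)$, $\sum\tau_n=\infty$, and $E_{n+1}\le(1-\tau_n)E_n+\tau_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(E_{n_k+1}-E_{n_k})\ge0$. Then $E_n\to0$.*

**Lemma 2.2.** [23] (see also [5]) *Let $X\subset H$, $h_0:X\to\mathbb R$ and $G:X\to H$ satisfy*
$$h_0(y)-h_0(x)-\tfrac12\langle Gx+Gy,y-x\rangle\le\tfrac14\|x-y\|^2-\tfrac14\|Gx-Gy\|^2,\quad\forall x,y\in X.$$
*Then $h_0$ extends to a differentiable function on $H$ whose gradient is nonexpansive and equals $G$ on $X$.*

A *plane* is a set $\Pi=p+V$, where $V$ is a two-dimensional subspace. If $P$ is the orthogonal projection onto $V$, the *compression* of $S$ to $\Pi$ is $S_\Pi=PS|_\Pi:\Pi\to V$. For Lipschitz $S$, its derivative $DS_\Pi$ exists almost everywhere on $\Pi$ by Rademacher's theorem.

**Lemma 2.3.** *Let $\dim H\ge2$, and let $S:H\to H$ be Lipschitz continuous.*

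(1) *If $DS_\Pi$ is symmetric almost everywhere on every plane $\Pi$, then $S$ is a gradient.*

(2) *If $DS_\Pi$ is a multiple of the identity almost everywhere on every plane $\Pi$, then $S$ is scalar.*

*Proof.* (1) Put $h(x)=\int_0^1\langle S(tx),x\rangle\,dt$. Green's theorem on the triangle with vertices $0,x,y$ gives
$$h(y)-h(x)=\int_0^1\langle S(x+t(y-x)),y-x\rangle\,dt.$$
Hence $\nabla h=S$.

(2) In orthonormal coordinates on $\Pi$, the off-diagonal derivatives vanish, so $S_\Pi(\xi_1,\xi_2)=(\phi_1(\xi_1),\phi_2(\xi_2))$. Since $\phi_1'(\xi_1)=\phi_2'(\xi_2)$ almost everywhere, both derivatives equal a constant $c_\Pi$. Thus $P(Sx-Sy)=c_\Pi(x-y)$ for $x,y\in\Pi$.

Using the planes spanned by $x\ne0$ and a vector orthogonal to $x$, we see that $Sx-S0$ is a multiple of $x$. Any two nonzero vectors lie in a common plane through $0$, so the multiple does not depend on $x$. $\square$

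We call a linear mapping $R$ of a Euclidean plane $V$ *positive* if $\langle Ru,u\rangle>0$ for all $u\ne0$. Two positive mappings are *compatible* if both are multiples of the same symmetric mapping. Thus a nonsymmetric positive mapping is incompatible with itself. The next lemma is a form of the familiar destabilization of planar systems by switching; see [14].

**Lemma 2.4.** *Let $R,R'$ be positive and incompatible. Then there are a rotation $J$ of $V$ by a right angle, a constant $\kappa>0$, and a function $W(x)=\log\|x\|-\Psi(\arg x)$, with $\Psi$ of class $C^1$ and $2\pi$-periodic, such that*
$$\max\{\langle\nabla W(x),RJx\rangle,\langle\nabla W(x),R'Jx\rangle\}\ge\kappa,\quad\forall x\ne0.\tag{2.2}$$

*Proof.* For either choice of $J$, measure angles so that the unit vector $u=u(\varphi)$ satisfies $u'=Ju$. Write $R=G+sJ$ with $G$ symmetric, and put
$$g_R=\langle RJu,Ju\rangle>0,\qquad f_R=\frac{\langle RJu,u\rangle}{g_R}=-\frac12(\log g_R)'-\frac{s}{g_R}.$$
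Let $f=\max\{f_R,f_{R'}\}$, and let $\bar f$ be its mean over a period.

If one of the two mappings is not symmetric, choose $J$ so that its coefficient $s$ is negative. Then $\bar f>0$. If both are symmetric, then $f_R$ and $f_{R'}$ have mean zero. They are not identical, because $g_R/g_{R'}$ is not constant. Again $\bar f>0$.

Take $\Psi'=f-\bar f$. At $x=ru$ we have $\nabla W(x)=(u-\Psi'Ju)/r$, so
$$\langle\nabla W(x),RJx\rangle=g_R\,(f_R-f+\bar f),$$
and likewise for $R'$. Hence (2.2) holds with $\kappa=\bar f\min_\varphi\min\{g_R,g_{R'}\}$. $\square$

## 3. The Algorithm

**Assumption 3.1.** The real Hilbert space $H$ has dimension at least two.

**Condition A** (the data).

(1) $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L_1$-Lipschitz continuous.

(2) $F:H\to H$ is $\gamma$-strongly monotone and $L_2$-Lipschitz continuous, with $\gamma>0$.

(3) $U:H\to H$ is nonexpansive, and $\Omega\ne\emptyset$.

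**Condition B** (the parameters).

(1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

(2) $\theta,\mu\in(0,1)$, $\delta\in(0,\frac12]$, $\lambda_1>0$, $\zeta_n\ge0$, and $\sum\zeta_n<\infty$.

Under Condition A, the set $\Omega$ is closed and convex, and (1.1) has a unique solution $p^*$.

**Algorithm 3.2.** Choose $x_0,x_1\in H$. For $n\ge1$, proceed as follows.

**Step 1.** Take $\theta_n\in[0,\theta]$ and a nonexpansive $S_n:H\to H$, and define $w_n$ by (1.2).

**Step 2.** Compute
$$z_n=P_C\big(w_n-\lambda_n(Aw_n+\alpha_nFw_n)\big),\qquad q_n=P_{T_n}\big(w_n-\lambda_n(Az_n+\alpha_nFw_n)\big),$$
where $T_n=\{y\in H:\langle w_n-\lambda_n(Aw_n+\alpha_nFw_n)-z_n,y-z_n\rangle\le0\}$. With $\sigma_n=\|w_n-z_n\|^2+\|q_n-z_n\|^2$, set
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\sigma_n}{2\langle Aw_n-Az_n,q_n-z_n\rangle},\ \lambda_n+\zeta_n\right\},&\text{if }\langle Aw_n-Az_n,q_n-z_n\rangle>0,\\[2mm]\lambda_n+\zeta_n,&\text{otherwise.}\end{cases}$$

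**Step 3.** Set $x_{n+1}=(1-\delta)x_n+\delta Uq_n$.

Throughout, $d_n=x_n-x_{n-1}$ and $m_n=w_n-x_n$. Thus $\|m_n\|\le\theta_n\|d_n\|$.

**Remark 3.3.** (1) The points $w_n,z_n,q_n$ are those of [1], and the stepsize rule is of the type introduced in [15]. We omit the truncation (1.3), the relaxation between $w_n$ and $q_n$, and the viscosity term $\beta_nf(x_n)$ of [1].

(2) The viscosity term can change the limit, so [1, Theorem 4.3] needs an additional hypothesis. In the notation of [1], take $H=C=\mathbb R$, $A=S_n=0$, $F=S=I$, $f\equiv1$, $\lambda_n=1$, $\gamma_n=\delta_n=\frac12$, and $\alpha_n=\beta_n^2=1/(n+5)$. Then $x_{n+1}=\beta_n+(1-\beta_n-\alpha_n/4)x_n$. Hence $x_n\to1$, whereas $p^*=0$. We do not use that theorem.

(3) If $S_n=S$ and $\theta_n=\theta$, then $y_n=x_n-\delta\theta Sx_{n-1}$ satisfies $y_{n+1}=y_n+\delta(Uq_n-w_n)$. Thus $I-\delta\theta S$ acts like a mirror map that is never inverted. This is why gradients appear below.

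**Definition 3.4.** Fix parameters satisfying Condition B, and let $\theta_n\equiv\theta$. A nonempty family $\mathcal S$ of nonexpansive mappings of $H$ is *admissible* if $x_n\to p^*$ for all data satisfying Condition A, all $x_0,x_1\in H$, and all sequences $\{S_n\}\subset\mathcal S$.

## 4. Convergence Analysis

Assumption 3.1 is in force throughout this section. The classification rests on three lemmas, of which the first is standard.

**Lemma 4.1.** *The quotient in the stepsize rule is at least $\mu/L_1$, and $\lambda_n\to\lambda$ for some $\lambda>0$. For every $p\in VI(A,C)$,*
$$\|q_n-p\|^2\le\|w_n-p\|^2-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)\sigma_n-2\lambda_n\alpha_n\langle Fw_n,z_n-p\rangle.\tag{4.1}$$

*Proof.* The first claim follows from $2\langle Aw_n-Az_n,q_n-z_n\rangle\le L_1\sigma_n$. Hence $\lambda_n\ge\min\{\lambda_1,\mu/L_1\}$. Since $\lambda_n+\sum_{k\ge n}\zeta_k$ is nonincreasing, $\{\lambda_n\}$ has a positive limit.

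Since $p\in C\subset T_n$, the projection inequality gives
$$\|q_n-p\|^2\le\|w_n-p\|^2-\|w_n-q_n\|^2-2\lambda_n\langle Az_n+\alpha_nFw_n,q_n-p\rangle.$$
We have $\|w_n-q_n\|^2=\sigma_n-2\langle w_n-z_n,q_n-z_n\rangle$ and $\langle Az_n,z_n-p\rangle\ge0$. The right side is therefore at most
$$\|w_n-p\|^2-\sigma_n+2\langle w_n-\lambda_n(Az_n+\alpha_nFw_n)-z_n,q_n-z_n\rangle-2\lambda_n\alpha_n\langle Fw_n,z_n-p\rangle.$$
As $q_n\in T_n$, the third term is at most $2\lambda_n\langle Aw_n-Az_n,q_n-z_n\rangle\le\mu\lambda_n\sigma_n/\lambda_{n+1}$. $\square$

**Lemma 4.2.** *Suppose that $m_n=v_n+r_n$, where*
$$\|r_n\|\le\varepsilon_n\big(\sqrt{\alpha_n}\,\|d_n\|+\alpha_n\big),\qquad\varepsilon_n\to0,$$
*and one of the following holds:*

(I) *$v_n=c_nd_n$ with $|c_n|\le\theta$ for all $n$;*

(II) *$v_n=\nabla h_n(x_n)-\nabla h_n(x_{n-1})$ with $\operatorname{Lip}(\nabla h_n)\le\theta$ for all $n$, and $\sum_n\operatorname{Lip}(\nabla h_{n+1}-\nabla h_n)<\infty$.*

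*Then $x_n\to p^*$ strongly.*

*Proof.* Write $p=p^*$ and
$$a_n=\|x_n-p\|^2,\quad\Delta_n=\sigma_n+\|d_n\|^2+\|d_{n+1}\|^2,\quad\eta=\frac{1+\theta}2,\quad\beta=\frac{(1-\theta)^2}4.$$
The letter $K$ denotes positive constants independent of $n$.

*A one-step estimate.* Since $Up=p$ and $(1-\delta)/\delta\ge1$, Step 3 gives
$$a_{n+1}+\|d_{n+1}\|^2\le(1-\delta)a_n+\delta\|q_n-p\|^2.$$
Insert (4.1) and $\|w_n-p\|^2=a_n+2\langle m_n,x_n-p\rangle+\|m_n\|^2$. By Young's inequality,
$$\|m_n\|^2\le\|v_n\|^2+o(1)(\|d_n\|^2+\alpha_n),\qquad\langle r_n,x_n-p\rangle\le o(1)(\|d_n\|^2+\alpha_na_n+\alpha_n).$$
Since $\|z_n-x_n\|\le\|d_n\|+\sqrt{\sigma_n}$, we also have
$$\langle Fw_n-Fp,z_n-p\rangle\ge\gamma a_n-L_2\sqrt{a_n}\|z_n-x_n\|-L_2\|m_n\|\|z_n-p\|\ge\frac\gamma2a_n-K\Delta_n.$$
Put $\kappa=\frac12\min\{\beta,\delta(1-\mu),\delta\lambda\gamma\}$, and note that $1-\eta\ge\beta$. For all large $n$, these estimates yield
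$$a_{n+1}+\eta\|d_{n+1}\|^2\le a_n+2\delta\langle v_n,x_n-p\rangle+\delta\|v_n\|^2+\beta\|d_n\|^2-\Gamma_n,\tag{4.2}$$
where
$$\Gamma_n=\kappa\Delta_n+\kappa\alpha_n(a_n+\|d_n\|^2)-\alpha_ng_n,\qquad g_n=2\delta\lambda_n\langle Fp,p-z_n\rangle+o(1).$$

In each case we construct $E_n$ and $t_n$ such that, for large $n$,
$$\frac1K\le t_n\le K,\qquad\frac{a_n+\|d_n\|^2}K\le E_n\le K(a_n+\|d_n\|^2),\qquad E_{n+1}\le E_n-t_n\Gamma_n.\tag{4.3}$$

*Case (I).* We use the weights of Attouch and Cabot [4], here with arbitrary signs. Let $s_n=\sum_{k\ge n}\prod_{j=n}^k(\delta c_j)$ and $t_n=1+s_{n+1}$. Then $s_n=\delta c_nt_n$ and $|s_n|\le\theta/(2-\theta)<\theta$. Define
$$\begin{aligned}E_n&=a_n+s_n(a_n-a_{n-1})+\eta(1+s_n)\|d_n\|^2\\&=\|x_n-p+s_nd_n\|^2+(1+s_n)(\eta-s_n)\|d_n\|^2.\end{aligned}$$
The second expression gives the bounds on $E_n$ in (4.3). We have
$$E_{n+1}=a_n+t_n(a_{n+1}-a_n+\eta\|d_{n+1}\|^2),\qquad2\langle d_n,x_n-p\rangle=a_n-a_{n-1}+\|d_n\|^2.$$
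Thus (4.2) gives
$$E_{n+1}\le a_n+s_n(a_n-a_{n-1})+\big(s_n(1+c_n)+t_n\beta\big)\|d_n\|^2-t_n\Gamma_n.$$
Now $s_n(1+c_n)\le2\max\{s_n,0\}\le\theta(1+s_n)$ and $t_n\beta\le2\beta\le(\eta-\theta)(1+s_n)$. This proves (4.3).

*Case (II).* Define
$$\tilde E_n=a_n-2\delta D_{h_n}(p,x_{n-1})+\eta\|d_n\|^2.$$
Since $2\delta|D_{h_n}(p,x_{n-1})|\le\frac\theta2a_{n-1}\le\theta(a_n+\|d_n\|^2)$, we have
$$\tfrac{1-\theta}2(a_n+\|d_n\|^2)\le\tilde E_n\le2(a_n+\|d_n\|^2).$$
Apply (2.1) in (4.2), and use $2\delta D_{h_n}(x_n,x_{n-1})+\delta\|v_n\|^2+\beta\|d_n\|^2\le\eta\|d_n\|^2$. This gives
$$a_{n+1}-2\delta D_{h_n}(p,x_n)+\eta\|d_{n+1}\|^2\le\tilde E_n-\Gamma_n.$$
Put $\ell_n=\operatorname{Lip}(\nabla h_{n+1}-\nabla h_n)/(1-\theta)$. Replacing $h_n$ by $h_{n+1}$ changes the left side by at most $\ell_n\tilde E_n$. Hence $\tilde E_{n+1}\le(1+\ell_n)\tilde E_n-\Gamma_n$, and (4.3) holds with $t_n=\prod_{k\le n}(1+\ell_k)^{-1}$ and $E_n=t_{n-1}\tilde E_n$.

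*Convergence.* By (4.3), there is $\kappa'\in(0,1)$ such that, for large $n$,
$$E_{n+1}\le(1-\kappa'\alpha_n)E_n-\kappa'\Delta_n+\alpha_nt_ng_n.\tag{4.4}$$
For a suitable constant $K'$,
$$|t_ng_n|\le K\big(1+\sqrt{E_n}+\sqrt{\Delta_n}\big)\le\tfrac{\kappa'}2E_n+\kappa'\Delta_n+K'.$$
Therefore $E_{n+1}\le(1-\kappa'\alpha_n/2)E_n+K'\alpha_n$. So $\{E_n\}$ is bounded, and so are $\{x_n\}$, $\{w_n\}$, $\{z_n\}$ and $\{g_n\}$.

Suppose that $\liminf_k(E_{n_k+1}-E_{n_k})\ge0$. Then (4.4) gives $\Delta_{n_k}\to0$. Let $\bar x\in C$ be a weak cluster point of $\{z_{n_k}\}$. For $y\in C$, the definition of $z_n$ yields $\liminf_k\langle Az_{n_k},y-z_{n_k}\rangle\ge0$. By monotonicity, $\langle Ay,y-\bar x\rangle\ge0$, so $\bar x\in VI(A,C)$. Moreover, $q_n-z_n$ and
$$Uq_n-q_n=\delta^{-1}d_{n+1}-m_n+(w_n-q_n)$$
tend to zero along $\{n_k\}$. Hence $U\bar x=\bar x$.

Thus $\bar x\in\Omega$, and (1.1) implies $\limsup_kt_{n_k}g_{n_k}\le0$. Lemma 2.1, applied to (4.4), gives $E_n\to0$. $\square$

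We turn to the obstruction. Let $S^1,S^2$ be nonexpansive, and let $p$ be a point of a plane $\Pi=p+V$ at which both compressions are differentiable. Put $B_i=\delta\theta\,DS^i_\Pi(p)$, so that $\|B_i\|\le\frac12$, and define
$$R_{ij}=\tfrac12\Big[(I-B_iB_j)^{-1}(I+B_i)+(I-B_jB_i)^{-1}(I+B_j)\Big].\tag{4.5}$$
The mappings $R_{ii}=(I-B_i)^{-1}$ are positive.

**Lemma 4.3.** *Let $\theta_n\equiv\theta$. Suppose that $R,R'\in\{R_{11},R_{22},R_{12}\}$ are positive and incompatible, and let $J$ be given by Lemma 2.4. Consider the data*
$$C=\Pi,\qquad Ax=(\omega^2I-\omega J)P(x-p),\qquad Fx=\omega^2(x-p),\qquad U=I,\tag{4.6}$$
*for which $\Omega=\{p\}$. If $\omega>0$ is small enough, then for every $x_0=x_1\in\Pi\setminus\{p\}$ there is a sequence $\{S_n\}\subset\{S^1,S^2\}$ with $\inf_n\|x_n-p\|>0$.*

*Proof.* Translate so that $p=0$. Put $\lambda=\lambda_1+\sum\zeta_n$ and $\tau=\delta\lambda\omega$. For small $\omega$, Lemma 4.1 shows that $\lambda_{n+1}=\lambda_n+\zeta_n$ for all $n$, so $\lambda_n\uparrow\lambda$. The constants in $O(\cdot)$ below depend only on $\delta$ and $\lambda$.

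*Reduction to the plane.* The two vectors projected in Step 2 have the same component $\nu_n=(1-\lambda_n\alpha_n\omega^2)(I-P)w_n$ orthogonal to $V$. Also, $T_n=\{y:\langle\nu_n,y\rangle\le0\}$. Both projections therefore remove exactly this component, and
$$q_n=\big(I+\lambda_n\omega J+O(\omega^2)\big)Pw_n\in V.$$
Thus all iterates lie in $V$, and
$$d_{n+1}=\delta\theta P(S_nx_n-S_nx_{n-1})+\Big(\frac{\lambda_n}\lambda\tau J+O(\tau^2)\Big)Pw_n.\tag{4.7}$$
If $\|d_n\|\le4\tau\|x_n\|$, then (4.7) gives $\|d_{n+1}\|\le(3\tau+O(\tau^2))\|x_n\|$. Since $d_1=0$, induction shows that, for small $\tau$ and every choice of $\{S_n\}$,
$$x_n\ne0,\qquad\|d_{n+1}\|\le4\tau\min\{\|x_n\|,\|x_{n+1}\|\}.$$
Let $N=\lceil\tau^{-1/2}\rceil$. For small $\tau$, it follows that
$$\|x_n-x_k\|=O(\sqrt\tau)\|x_k\|\le\tfrac12\|x_k\|\qquad(k-1\le n\le k+2N).\tag{4.8}$$

*Averaging over a block.* Choose $n_0$ such that $\lambda-\lambda_n\le\tau$ for $n\ge n_0$. Choose $\varrho>0$ such that
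$$\|\delta\theta P(S^ix-S^i0)-B_ix\|\le\tau^2\|x\|\qquad(x\in V,\ \|x\|\le2\varrho,\ i=1,2).$$
Let $k\ge n_0$ and $\|x_k\|\le\varrho$. Suppose that $S_n=S^{i_n}$ for $k\le n<k+2N$, where $i_n$ alternates between $i$ and $j$, possibly with $i=j$. On this block, (4.7) and (4.8) give
$$d_{n+1}=B_{i_n}d_n+\tau Jx_k+O(\tau^{3/2})\|x_k\|.$$
The recursion $u_{n+1}=B_{i_n}u_n+\tau Jx_k$ has a solution of period two. This solution satisfies $\|u_n\|\le2\tau\|x_k\|$, and its mean is $\tau R_{ij}Jx_k$ by (4.5). Since $\|B_{i_n}\|\le\frac12$,
$$\|d_n-u_n\|\le\big(6\tau\,2^{k-n}+O(\tau^{3/2})\big)\|x_k\|.$$
Summing over $k<n\le k+2N$, we obtain
$$x_{k+2N}-x_k=2N\tau R_{ij}Jx_k+O(\tau)\|x_k\|.\tag{4.9}$$

*Choice of the sequence.* Choose $S_n$ arbitrarily for $n<n_0$, and divide the remaining indices into blocks of length $2N$. At the first index $k$ of each block, select the alternation corresponding to whichever of $R,R'$ attains the maximum in (2.2) at $x_k$.

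The gradient of $W$ is continuous and homogeneous of degree $-1$. Hence, uniformly in $x\ne0$,
$$W(x+y)-W(x)=\langle\nabla W(x),y\rangle+o(\|y\|/\|x\|)\quad\text{as }\|y\|/\|x\|\to0.$$
Since $W$ and $\kappa$ do not depend on $\tau$, (2.2) and (4.9) imply, for small $\tau$,
$$W(x_{k+2N})\ge W(x_k)+\kappa\sqrt\tau\qquad\text{whenever }\|x_k\|\le\varrho.$$
If $\|x_k\|>\varrho$, then $\|x_{k+2N}\|\ge\varrho/2$ by (4.8). Since $W(x)-\log\|x\|$ is bounded, $W(x_k)$ is bounded below over the first indices of the blocks. Together with (4.8), this gives $\inf_n\|x_n\|>0$. $\square$

**Theorem 4.4.** *Let $\dim H\ge2$, and fix any parameters satisfying Condition B. A nonempty family $\mathcal S$ of nonexpansive mappings is admissible if and only if at least one of the following holds:*

(i) *every member of $\mathcal S$ is scalar;*

(ii) *there is a gradient $\nabla h$ such that $S-\nabla h$ is constant for every $S\in\mathcal S$.*

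*If neither holds, there are data of the form (4.6) with the following property. For every $x_0=x_1\in C\setminus\{p^*\}$, some sequence using at most two members of $\mathcal S$ keeps the iterates in the plane $C$ and bounded away from $p^*$.*

*Proof.* Conditions (i) and (ii) give cases (I) and (II) of Lemma 4.2 with $r_n=0$. So each implies admissibility.

For the remaining assertions, suppose that the hypothesis of Lemma 4.3 holds for no choice of $S^1,S^2\in\mathcal S$, $\Pi$ and $p$. It suffices to deduce (i) or (ii).

Fix $S^1,S^2\in\mathcal S$, a plane, and a point at which both compressions are differentiable. Then $R_{11}$ and $R_{22}$ are compatible. Hence $B_1$ and $B_2$ are symmetric, and
$$I-B_2=t(I-B_1)\quad\text{for some }t>0.$$
In particular, $B_1$ and $B_2$ have a common orthonormal eigenbasis. On an eigenvector with eigenvalues $b_1=1-g$ and $b_2=1-tg$, the mapping $R_{12}$ has the eigenvalue
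$$\frac{2+b_1+b_2}{2(1-b_1b_2)}=\frac{\chi(g)}{2g}>0,\qquad\chi(g):=\frac{4-(1+t)g}{1+t-tg}.$$
So $R_{12}$ is positive, and it must be compatible with $R_{11}$, whose corresponding eigenvalue is $1/g$. Thus $\chi$ takes the same value at both eigenvalues of $I-B_1$.

The fractional linear function $\chi$ has determinant $4t-(1+t)^2=-(1-t)^2$. It is therefore injective unless $t=1$. We conclude that
$$B_1=B_2,\quad\text{or both }B_1\text{ and }B_2\text{ are multiples of the identity.}\tag{4.10}$$

Symmetry and (4.10) hold almost everywhere on every plane. By Lemma 2.3, every member of $\mathcal S$ is a gradient, and the difference of any two members is scalar. If all these differences are constant, (ii) holds.

Otherwise, $S^1x-S^2x=cx+b$ for some pair, with $c\ne0$. For this pair, the first alternative in (4.10) never occurs. Lemma 2.3 then shows that $S^1$ is scalar. Every other member differs from $S^1$ by a scalar mapping, so (i) holds. $\square$

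**Corollary 4.5.** *Let $S_n\equiv S$ be nonexpansive.*

(1) *For $\theta_n\equiv\theta$, we have $x_n\to p^*$ for all data and starting points if and only if $S$ is a gradient. In that case, convergence also holds for every $\{\theta_n\}\subset[0,\theta]$ of bounded variation.*

(2) *We have $x_n\to p^*$ for all data, all starting points and all $\{\theta_n\}\subset[0,\theta]$ if and only if $S$ is scalar.*

*Proof.* For (1), apply Theorem 4.4 to $\{S\}$, and then Lemma 4.2 with $\nabla h_n=\theta_nS$. For (2), apply Theorem 4.4 to $\{tS:0\le t\le1\}$. This family satisfies (ii) only if $S$ is constant, and constant mappings are scalar. $\square$

Thus unrestricted mappings $S_n$ cannot be used with a constant parameter. The next theorem identifies the rate at which the parameter has to vanish. Its first part is related to the square-summable error criterion of Han and He [11].

**Theorem 4.6.** (1) *If $\theta_n^2/\alpha_n\to0$, or if $\theta_n\|d_n\|/\alpha_n\to0$, then $x_n\to p^*$ for arbitrary nonexpansive mappings $S_n$.*

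(2) *Let $\dim H=\infty$, let $\{\alpha_n\}$ be nonincreasing, and let $\zeta_n\equiv0$. If $\liminf\theta_n^2/\alpha_n>0$, then there are linear $A$ and $F$ satisfying Condition A with $C=H$ and $U=I$, linear nonexpansive mappings $S_n$, and starting points such that $\|x_n\|\to\infty$.*

*Proof.* Part (1) is Lemma 4.2 with $v_n=0$.

(2) Choose $c>0$ with $\theta_n^2\ge c\alpha_n$ for large $n$. Put $b_n=\varepsilon\alpha_n$, where $\varepsilon=\min\{1/4,\ c\delta^4/4096\}$.

*A spectral measure.* Let $N_j$, $j\ge1$, be independent Poisson variables with means $j(b_j-b_{j+1})$, and put $X=\sum_jN_j/j$. Then $\mathbb EX=b_1$, and
$$\mathbb Ee^{-sX}=\exp\Big(-\sum_jj(b_j-b_{j+1})(1-e^{-s/j})\Big),\qquad s>0.$$
Using $j(1-e^{-n/j})\le\min\{j,n\}$ for the first inequality below, and differentiating for the second, we get
$$\mathbb Ee^{-nX}\ge\exp\Big(-\sum_{k\le n}b_k\Big),\qquad\frac{\mathbb E(Xe^{-nX})}{\mathbb Ee^{-nX}}=\sum_j(b_j-b_{j+1})e^{-n/j}\ge\frac{b_n}e.\tag{4.11}$$

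For $0\le\omega\le\mu/2$, let $\Phi=1-\delta(i\omega+\omega^2)$. The quantity
$$|\Phi|^2=1-\delta(2-\delta)\omega^2+\delta^2\omega^4$$
is at least $e^{-2\omega^2}$, and it decreases strictly from $1$ to some $e^{-t_0}<1$. Put $Y=\min\{X,t_0\}$, and regard $\omega$ and $\Phi$ as functions of $X$ through $|\Phi|^2=e^{-Y}$. Then $\omega^2\ge Y/2$.

Let $H_0$ be the complex $L^2$ space of the law of $X$, viewed as a real Hilbert space. It is separable, so we may identify it with a closed subspace of $H$. For $n\ge1/t_0$, we have $Ye^{-nY}\ge Xe^{-nX}$. Since $\sum_{k\le n}b_k=o(n)$, we also have, for large $n$,
$$\mathbb Ee^{-nY}\le\mathbb Ee^{-nX}+e^{-nt_0}\le2\,\mathbb Ee^{-nX}.$$
By (4.11), there is $n_0\ge2$ such that, for $n\ge n_0$,
$$\theta_n^2\ge c\alpha_n,\qquad\|\omega\Phi^n\|^2\ge\frac{b_n}{16}\|\Phi^n\|^2,\qquad\|\Phi^n\|^2\ge\exp\Big(-\sum_{k\le n}b_k\Big).\tag{4.12}$$

*The orbit.* Let $A$ be multiplication by $i\omega/\lambda_1$ on $H_0$ and zero on $H_0^\perp$. It is skew, hence monotone. Let $F=(\varepsilon/\lambda_1)I$. By Lemma 4.1, $\lambda_n\equiv\lambda_1$. On $H_0$, the algorithm reads
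$$x_{n+1}=(1-\delta+\delta\Lambda_n)x_n+\delta\Lambda_nm_n,\qquad\Lambda_n=(1-b_n)(1-i\omega)-\omega^2,$$
and $\operatorname{Re}\Lambda_n\ge\frac12$.

For $n<n_0$, take $S_n=0$. These steps are invertible, so we can choose $x_0=x_1\in H_0$ with $x_{n_0}=\Phi^{n_0}$. For $n\ge n_0$, prescribe
$$m_n=b_n\frac{\Phi+\delta(1-i\omega)}{\delta\Lambda_n}\,x_n.$$
Then $\|m_n\|\le4b_n\|x_n\|/\delta$ and $x_{n+1}=(1+b_n)\Phi x_n$. By (4.12),
$$\|x_n\|\ge\exp\Big(-\frac12\sum_{k\le n}b_k\Big)\prod_{k=n_0}^{n-1}(1+b_k)\to\infty.$$

It remains to realize $m_n$ by a nonexpansive mapping. Every step multiplies the iterate by a function $Z$ with $|Z|\le2$ and $|\operatorname{Im}Z|\ge\delta\omega/2$. Hence $\|d_n\|\ge\frac\delta4\|\omega x_n\|$ for $n\ge2$. For $n\ge n_0$, the vector $x_n$ is a positive multiple of $\Phi^n$, so (4.12) gives
$$\theta_n\|d_n\|\ge\frac\delta{16}\sqrt{\frac c\varepsilon}\;b_n\|x_n\|\ge\frac4\delta\,b_n\|x_n\|\ge\|m_n\|.$$
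Thus $S_ny=\langle y,d_n\rangle m_n/(\theta_n\|d_n\|^2)$ is linear and nonexpansive, and $\theta_nS_nd_n=m_n$. $\square$

## 5. Examples

The first example applies the classification. The second shows the role of regularization.

**Example 5.1.** Every metric projection $P_Q$ onto a nonempty closed convex set is the gradient of $\frac12(\|x\|^2-\operatorname{dist}(x,Q)^2)$. Proximal mappings of proper lower semicontinuous convex functions are also nonexpansive gradients, as is $x\mapsto\sin\circ\,x$ on $L^2([0,1])$. Each of these mappings may be used in Algorithm 3.2 with any constant $\theta\in(0,1)$ and no truncation.

Now let $P_1,P_2$ be the projections onto two distinct, nonorthogonal lines through the origin of $\mathbb R^2$. The families $\{P_1\}$, $\{P_2\}$ and $\{\frac12(P_1+P_2)\}$ are admissible. The families $\{P_1P_2\}$ and $\{P_1,P_2\}$ are not admissible, however small $\theta>0$ is.

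**Example 5.2.** Let $H=\mathbb R\times L^2(\mathbb R)$, $C=H$, $A=0$, $\delta=\frac12$, and $\theta_n\equiv\theta\in(0,1)$. If we set $\alpha_n=0$ and $S_n=S$, Algorithm 3.2 becomes
$$x_{n+1}=\tfrac12x_n+\tfrac12U\big(x_n+\theta(Sx_n-Sx_{n-1})\big).\tag{5.1}$$
*There are a nonexpansive gradient $S$ and a nonexpansive $U$ with fixed points for which (5.1) has an orbit that does not converge weakly.*

We start from an orbit of the type found by Genel and Lindenstrauss [10], placed on a Gaussian curve; compare [6]. The functions $\xi(t)=(2/\pi)^{1/4}e^{-(\cdot-t)^2}$ satisfy $\langle\xi(s),\xi(t)\rangle=e^{-(s-t)^2/2}$. For $n\ge0$, put
$$t_n=\sum_{j=1}^n\frac1j,\qquad\rho_n=\exp\Big(-\frac12\sum_{j=1}^n\frac1{j^2}\Big),\qquad u_n=\rho_n\xi(t_n),\qquad y_n=u_n-u_{n+1}.$$
Then $\langle y_n,u_{n+1}\rangle=0$. For $k>n$, let $\ell=t_{k+1}-t_{n+1}$, so that $\ell\le(k-n)/2$. A direct computation gives
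$$\langle u_{n+1}-u_{k+1},y_n-y_k\rangle=\rho_{n+1}\rho_{k+1}e^{-\ell^2/2}\big(2-e^{\ell/(k+1)}-e^{-\ell/(n+1)}\big).$$
This is nonnegative, because
$$e^{\ell/(k+1)}-1\le\frac{\ell}{k+1-\ell}\le\frac{\ell}{n+1+\ell}\le1-e^{-\ell/(n+1)}.$$
Hence the assignment $0\mapsto0$, $u_n\mapsto2u_{n+1}-u_n$ is nonexpansive. Extend it to a nonexpansive mapping $U_0$ of $L^2(\mathbb R)$, and set $U(s,u)=(s,U_0u)$.

Let $\phi_n=\varepsilon\sin t_n$ for $n\ge0$, let $\phi_{-1}=0$, and define
$$x_n=\big(\tfrac\theta2\phi_{n-1},u_n\big),\qquad Gx_n=(\phi_n,0),\qquad h_0(x_n)=\tfrac\theta2\phi_n\phi_{n-1}-\tfrac\theta4\phi_n^2.$$
For $k\ne n$,
$$h_0(x_k)-h_0(x_n)-\tfrac12\langle Gx_k+Gx_n,x_k-x_n\rangle=\tfrac\theta4(\phi_k-\phi_n)(\phi_{k-1}-\phi_k+\phi_{n-1}-\phi_n).$$
Put $r=\min\{1,|t_k-t_n|\}$. Each of $|\phi_k-\phi_n|$, $|\phi_k-\phi_{k-1}|$ and $|\phi_n-\phi_{n-1}|$ is at most $2\varepsilon r$. On the other hand, $\|x_k-x_n\|\ge\frac r2\inf_j\rho_j$, and this infimum is positive. For small $\varepsilon>0$, Lemma 2.2 therefore provides a nonexpansive gradient $S$ with $Sx_n=(\phi_n,0)$.

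With these mappings, $\{x_n\}$ satisfies (5.1). Its first coordinate $\frac{\theta\varepsilon}2\sin t_{n-1}$ has no limit, so $\{x_n\}$ does not converge weakly. By Theorem 4.4, every regularization satisfying Assumption 3.1 gives strong convergence for the same $S$ and $U$.

## 6. Conclusion

We classified the families of nonexpansive mappings that can be used in Algorithm 3.2 with a constant inertial parameter, in arbitrary order and without truncation. In dimension at least two, they are the scalar families and, up to additive constants, the single gradients. Arbitrary mappings are allowed when $\theta_n=o(\sqrt{\alpha_n})$, and this order is sharp under the hypotheses of Theorem 4.6(2). In infinite dimensions, the regularization cannot in general be removed, even if only weak convergence is required.

These results concern convergence and make no claim about its speed. For an individual prescribed sequence $\{S_n\}$, Lemma 4.2 gives sufficient conditions, and we leave an exact criterion open.
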